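\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Deep ReLU Neural Networks of Nearly Minimal Width Have No Spurious Local Minima within a Nearly Optimal Radius of Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a deep ReLU network with $n\,\mathrm{polylog}(n)$ weights, evaluated on $n$ Gaussian inputs, has no spurious local minimum, differentiable or not, within operator-norm distance $1/\mathrm{polylog}(n)$ of its He initialization. The depth is any constant, the input dimension and the hidden widths are comparable, and the labels are arbitrary. Both the number of weights and the radius are optimal up to logarithmic factors. For bounded labels we also give a convex neighborhood of the initialization on which the constrained problem has no spurious local minimum, even on the boundary. Consequently, projected gradient descent drives the squared error to zero.
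\end{abstract}

\section{Introduction}

Deep ReLU networks are trained by local search on a loss that is neither convex nor smooth, and yet they routinely fit their training data. One proposed explanation is that the part of the landscape near a random initialization contains no traps. We ask how wide the network must be for this to hold, and how far that part extends.

\head{Local minima in neural networks.}
ReLU networks do have spurious (non-global) local minima \cite{yun}, and the points of non-differentiability cannot be ignored when looking for them \cite{laurent,liu}. Kawaguchi showed that all local minima are global in a model where the activity of each path is a Bernoulli variable independent of the inputs and weights \cite{kawaguchi}. Nitta argued that these assumptions hold at a Gaussian initialization as the widths tend to infinity, and concluded that training in the Neural Tangent Kernel (NTK) regime avoids spurious local minima \cite{nitta}. That argument concerns Kawaguchi's averaged loss, uses approximate equalities, and gives no finite width. Soudry and Carmon treated differentiable local minima of mildly overparameterized leaky ReLU networks with dropout-like noise \cite{soudry}. Karhadkar et al.\ showed that most activation regions contain no bad differentiable local minimum; for deep networks they need a layer with at least $n$ neurons, where $n$ is the number of samples \cite{karhadkar}.

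\head{Neural Tangent Kernel.}
Jacot et al.\ showed that infinitely wide networks follow a fixed kernel during training \cite{jacot}. At finite width, Allen-Zhu et al.\ proved a gradient lower bound for deep ReLU networks on an operator-norm ball around the initialization, which excludes spurious local minima from that ball \cite{zhu}. For fixed depth and data separation, and up to logarithms, Zou and Gu obtained radius $n^{-3}$ and convergence of gradient descent at width $n^8$ \cite{zougu}. Nguyen proved convergence with one wide layer, of width between $n$ and about $n^3$ depending on the initialization \cite{nguyen}. With only $n\,\mathrm{polylog}(n)$ weights, the kernel at initialization is known to be well conditioned for one hidden layer \cite{montanari} and for deep networks with smooth activations \cite{bombari}. The latter paper also proves convergence from a duplicated and rescaled initialization.

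\head{Results of this paper.}
We prove a finite-width form of the conclusion of \cite{nitta} for the actual loss, with no assumption on the activations. Let the depth be fixed, the inputs Gaussian, and the input dimension and hidden widths of order $m$. For a suitable constant $C$, suppose that $n\le m^2/\log^C m$. With high probability, for all labels and all differentiable convex losses at once, every stationary point within operator-norm distance $1/\log^C m$ of the initialization is a global minimum (Theorem~\ref{thm4}). Thus width $\sqrt n\,\mathrm{polylog}(n)$ suffices, where the results above for deep ReLU networks need at least $n$. The radius grows from $n^{-3}$ to $1/\mathrm{polylog}(n)$. Neither quantity can be improved by more than logarithmic factors. Theorem~\ref{thm5} shows that projected gradient descent from the He initialization fits all bounded labels at this width. Unlike \cite{nitta,zhu,zougu}, we assume random inputs and a scalar output; Section~\ref{discuss} discusses the scope of the results.

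\section{Analysis on spurious local minima}

\subsection{Network model}

Fix the number $H\ge1$ of hidden layers and a constant $\kappa\ge1$. Let $m\le d_l\le\kappa m$ for $0\le l\le H$. With $\varphi(t)=\max(0,t)$, the network is
\[
h_0(x)=x,\qquad z_l(x)=W_lh_{l-1}(x),\qquad h_l(x)=\varphi(z_l(x)),\qquad f(x;\theta)=\ip{a}{h_H(x)},
\]
where $W_l\in\RR^{d_l\times d_{l-1}}$ and $\theta=(W_1,\dots,W_H,a)$. Scalar functions act on vectors coordinatewise. The He initialization $\theta^0$ \cite{he} has independent entries, $N(0,2/d_{l-1})$ in $W_l^0$ and $N(0,2/d_H)$ in $a^0$. The inputs $x_1,\dots,x_n$ are independent $N(0,I_{d_0})$ vectors, independent of $\theta^0$. We write $f(\theta)=(f(x_i;\theta))_{i\le n}$ and
\[
L(\theta)=\cE(f(\theta)),
\]
where $\cE:\RR^n\to\RR$ is differentiable and convex. The squared error is $\cE(f)=\frac12\|f-y\|^2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_*$ the nuclear norm, which is dual to the operator norm.

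The Clarke subdifferential $\partial L(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$; any null set of points may be avoided. We call $\theta$ \emph{stationary} if $0\in\partial L(\theta)$. We call it \emph{stationary on} a closed convex set $\cC\ni\theta$ if some $g\in\partial L(\theta)$ has $\ip{g}{\theta'-\theta}\ge0$ for all $\theta'\in\cC$. Local minima are stationary, and local minima of $L|_{\cC}$ are stationary on $\cC$ \cite{clarke}.

A vector $G_i\in[0,1]^{d_H}$ is \emph{admissible} at $\theta$ if $G_{ik}=1$ when $z_{H,k}(x_i)>0$ and $G_{ik}=0$ when $z_{H,k}(x_i)<0$. For $r\in\RR^n$ put
\[
T(\theta,r)=\sum_{i=1}^n r_i\,G_i\,h_{H-1}(x_i)^T .
\]
This matrix does not depend on $a$. Every bound on it below holds for all admissible choices. The $W_H$-block $g_H$ of any $g\in\partial L(\theta)$ has the form
\begin{equation}\label{grad}
g_H=\diag(a)\,T(\theta,r),\qquad r=\nabla\cE(f(\theta)).
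\end{equation}
Indeed, this holds on the full-measure set where all $h_H(x_i)$ are differentiable in $\theta$, and admissibility is preserved by limits and convex combinations. Also,
\begin{equation}\label{euler}
\ip{r}{f(\theta)}=\ip{\diag(a)W_H}{T(\theta,r)}\qquad\text{for all } r .
\end{equation}

The following known result is used only to pass from the landscape to algorithms.

\begin{fact}[Davis et al.\ {\cite[Sections 5 and 6]{davis}}]\label{fact}
Let $L$ be locally Lipschitz and semialgebraic.
\begin{enumerate}
\item Let $\cC$ be compact, convex and semialgebraic, and let $\eta_t>0$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Every limit point of
\begin{equation}\label{pgd}
\theta^{t+1}=\mathrm{Proj}_{\cC}(\theta^t-\eta_tg^t),\qquad g^t\in\partial L(\theta^t),
\end{equation}
is stationary on $\cC$.
\item Along any absolutely continuous solution of $\dot\theta\in-\partial L(\theta)$, we have $\frac{d}{dt}L=-\|\dot\theta\|^2$ for almost every $t$.
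\end{enumerate}
\end{fact}

\subsection{Analysis}

\head{NTK regime.}
As in \cite{zhu,zougu}, we describe the regime at finite width by the ball
\[
\cB(\varepsilon)=\{\theta:\ \|W_l-W_l^0\|\le\varepsilon\ \text{for all }l,\ \ \|a-a^0\|\le\varepsilon\}.
\]
Put $\lambda=\log m$. The letters $c,C$ denote positive constants depending only on $H$ and $\kappa$, and $\Lambda$ denotes a quantity $\lambda^C$. All three may change from line to line. For a sufficiently large constant $\gamma\ge\gamma_0(H,\kappa)$ we set
\begin{equation}\label{par}
\delta=\lambda^{-\gamma},\qquad s=\delta^{26},\qquad \varepsilon=\delta^{60\cdot3^H},\qquad\text{and we assume}\quad n\le\varepsilon m^2 .
\end{equation}
The exponent in $\Lambda$ never depends on $\gamma$, so we may assume that $\Lambda\delta$ is small. Throughout, $m\ge m_0(H,\kappa,\gamma)$, and \emph{with high probability} means with probability at least $1-e^{-c\lambda^2}$. We work on the events $\|W_l^0\|\le C$ and $\|x_i\|\le2\sqrt{d_0}$, which fail with probability at most $e^{-cm}$.

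We use two standard facts without comment. A $B$-Lipschitz function of a standard Gaussian vector has variance at most $B^2$, and it deviates from its mean by more than $B\sqrt{2q}$ with probability at most $2e^{-q}$. A subset of the unit ball of a $D$-dimensional normed space contains a $t$-net of size $(3/t)^D$ for $t\le1$. Expectations are over the inputs, with the weights held fixed.

Let $r'$ retain the $m$ entries of $r$ that are largest in absolute value (all entries if $n\le m$), and let $r''=r-r'$. We measure residuals by
\[
N(r)=\Big|\sum_ir_i\Big|+\|r'\|_1+\sqrt m\,\|r''\| .
\]
Then $N(r)\ge\|r\|$, and for $\mu\in\RR$ and $e\in\RR^n$,
\begin{equation}\label{dual}
|\ip{r}{\mu\one+e}|\le N(r)\max\{|\mu|,\ \|e\|_\infty,\ \|e\|/\sqrt m\}.
\end{equation}

\head{Flow of analysis.}
By \eqref{grad}, we need a lower bound on $T(\theta,r)$ for all $r$ and all $\theta$ in the ball. Theorem~\ref{thm1} gives one at $\theta^0$, in nuclear norm, for smoothed activation indicators. Theorem~\ref{thm2} shows that the discontinuous part of the indicators has very small fluctuations. It takes the place of the independence assumption in \cite{kawaguchi,nitta}, and it is strong enough to survive a union bound over all the weights. This yields Theorem~\ref{thm3}, which says that $T$ hardly changes on the ball. Theorems~\ref{thm4} and~\ref{thm5} then follow.

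\head{Analysis in the initial state.}
Let $S_t$ be the ramp that equals $0$ on $(-\infty,-t]$, equals $1$ on $[t,\infty)$, and is affine in between. Put $S=S_s$. Let $\pi$ be the projection onto the ball $\|x\|\le2\sqrt{d_0}$, and define
\[
\Phi_\theta(x)=S(z_H(\pi x))\,h_{H-1}(\pi x)^T,\qquad T^S(r)=\sum_ir_i\Phi_{\theta^0}(x_i).
\]
In nuclear norm, $\Phi_\theta$ is bounded by $Cm$ and is $C\sqrt m/s$-Lipschitz. Let $K_0=\{k:|a_k^0|\ge m^{-1/2}\}$, and let $\Pi_K$ be the projection onto the coordinates in $K$.

\begin{theorem}\label{thm1}
With high probability, for all $r\in\RR^n$ and all $K\subset K_0$ with $|K_0\setminus K|\le\delta^2m$,
\[
mN(r)/\Lambda\ \le\ \|\Pi_KT^S(r)\|_*\ \le\ \|T^S(r)\|_*\ \le\ CmN(r).
\]
\end{theorem}

We first record an upper bound that will be used several times.

\begin{lemma}\label{small}
Fix $B\ge\delta$ and a family of at most $e^{\Lambda m}$ maps $\psi:\RR^{d_0}\to\RR^{d_H\times d_{H-1}}$ which, in nuclear norm, are bounded by $Bm$ and are $C\sqrt m/s$-Lipschitz. With high probability, $\|\sum_ir_i\psi(x_i)\|_*\le CBmN(r)$ for all $\psi$ and $r$.
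\end{lemma}

\begin{proof}
Put $\tilde\psi=\psi-\EE\psi$. The terms $(\sum r_i)\EE\psi$ and $\sum r_i'\tilde\psi(x_i)$ contribute at most $2BmN(r)$. For a unit vector $t\in\RR^n$, comparison with the Frobenius norm gives $\EE\|\sum t_i\tilde\psi(x_i)\|_*\le CBm^{3/2}$. This norm is a $C\sqrt m/s$-Lipschitz function of $(x_1,\dots,x_n)$. Uniformly over $\psi$ and over $t$ in a $\frac12$-net of the sphere, its deviation is therefore at most $\Lambda\sqrt{m(n+m)}/s\le\delta m^{3/2}$. Hence $\|\sum r_i''\tilde\psi(x_i)\|_*\le CBm^{3/2}\|r''\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Lemma~\ref{small} gives the upper bound. Applied to the maps $\Pi_E\Phi_{\theta^0}$ with $|E|\le\delta^2m$, it also shows that deleting $\delta^2m$ rows costs at most $C\delta mN(r)$. It remains to bound $Z(r)=\|\Pi_{K_0}T^S(r)\|_*$ from below.

\emph{Step 1: nondegeneracy.} Let $x,x'$ be independent standard Gaussian inputs. Suppose that the Gram matrix of $h_{l-1}(x)/\sqrt m$ and $h_{l-1}(x')/\sqrt m$ at $\theta^0$ has eigenvalues in $[c,C]$. For $l=1$ this fails with probability at most $e^{-cm}$. The pairs $(z_{l,k}(x),z_{l,k}(x'))$ are then conditionally independent, uniformly nondegenerate Gaussian pairs. Except with probability $e^{-cm}$, at least $cm$ of them lie in $[1,\infty)\times(-\infty,-1]$, and at least $cm$ lie in its negative. This gives the Gram condition at layer $l$. At layer $H$ the same count holds within $K_0$, because $a^0$ is independent of the hidden weights. By Fubini's theorem, with high probability over $\theta^0$, all these events and $\pi x=x$, $\pi x'=x'$ hold together with probability at least $\frac12$ in $(x,x')$.

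Write $z=\Pi_{K_0}z_H(\pi x)$, $\zeta=\Pi_{K_0}S(z_H(\pi x))$ and $h=h_{H-1}(\pi x)$, and let a tilde denote centering. Express covariances through two independent copies. Since $S$ is monotone and $tS(t)\ge-s$, we get
\begin{equation}\label{nondeg}
\EE\ip z\zeta\ge cm,\qquad \EE\ip{\tilde z}\zeta\ge cm,\qquad\EE\ip{\tilde h}h\ge cm.
\end{equation}

\emph{Step 2: the mean.} Put $M=\EE\zeta h^T$. Then $\|M\|_*\ge c\ip{W_H^0}M\ge cm$, so $\EE Z(r)\ge cm|\sum r_i|$ by Jensen's inequality.

Let $r\ne0$. Set $t=\mathrm{sign}(r')$ if $\|r'\|_1\ge\sqrt m\|r''\|$, and $t=\sqrt m\,r''/\|r''\|$ otherwise. Since $\|r''\|_\infty\le\|r'\|_1/m$, in both cases
\[
\|t\|_\infty\le1,\qquad\|t\|\le\sqrt m,\qquad 2\ip tr\ge\|r'\|_1+\sqrt m\|r''\|.
\]
Let $\psi=\tilde z\tilde h^T$ and $V=\sum_it_i(\psi(x_i)-\EE\psi)$. The maps $z,h$ are $C$-Lipschitz, so their covariance matrices have norm at most $C$. Thus $\|\EE\psi\|\le C$, while $\|\psi\|$, $\|\EE\psi\psi^T\|$ and $\|\EE\psi^T\psi\|$ are at most $Cm$. The summands of $V$ are therefore bounded by $Cm$, and its two variance matrices by $Cm^2$. The matrix Bernstein inequality \cite{tropp} gives $\|V\|\le C\lambda m$ except with probability $m^{-20}$. By independence,
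\[
\EE\ip V{\Pi_{K_0}T^S(r)}=\ip tr\Big(\EE\big[\ip{\tilde z}\zeta\ip{\tilde h}h\big]-\ip{\EE\psi}M\Big)\ge cm^2\ip tr .
\]
Here we used \eqref{nondeg}, the variance bound $Cm/s^2$ for each of the two scalar factors, and $|\ip{\EE\psi}M|\le Cm$. The left side is at most $C\lambda m\,\EE Z(r)+m^{-10}N(r)$. Altogether, $\EE Z(r)\ge cmN(r)/\lambda$.

\emph{Step 3: all $r$ at once.} Normalize $N(r)=1$. Let $I$ index the $k=\lceil\sqrt n\rceil\le m$ largest entries of $r$ in absolute value, so that $\|r_I\|\le1$ and $\|r_{I^c}\|\le k^{-1/2}$. Let $\EE_{I^c}$ average over the inputs outside $I$, and put
\[
A(r)=\Big\|\sum_{i\in I}r_i\Pi_{K_0}\Phi_{\theta^0}(x_i)+\Big(\sum_{i\notin I}r_i\Big)M\Big\|_* .
\]
Concentration in the inputs outside $I$ gives $\EE_{I^c}Z\le Z+\Lambda\sqrt{mn/k}/s$ simultaneously on an $m^{-10}$-net of $\{N=1\}$. The quantity $A(r)$ depends on $r$ only through $I$ and $k+1$ bounded real numbers. A net of size $e^{Ck\lambda}$ thus gives $\EE A\le A+\Lambda\sqrt{mk}/s$ for all $r$. By \eqref{par}, both errors are at most $\delta m$.

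Jensen's inequality gives $A\le\EE_{I^c}Z$. The centered sum over $I^c$ has expected nuclear norm at most $\EE_{I^c}Z+A$. Hence, on the net,
\[
\EE Z\le\EE A+\EE_{I^c}Z+A\le3Z+4\delta m .
\]
Step 2 now gives $Z\ge m/\Lambda$ on the net. This extends to all of $\{N=1\}$ because $Z$ is $Cm^2$-Lipschitz in $r$.
\end{proof}

For a function $F$ of a standard Gaussian input, we write $F\prec B$ if
\[
\PP\big(\|x\|\le2\sqrt{d_0},\ |F(x)|>\Lambda B\sqrt q\big)\le Ce^{-q}\qquad\text{for all }q\ge1 .
\]

\begin{theorem}\label{thm2}
With high probability, $\theta^0$ has the following property. Let $\theta\in\cB(\varepsilon)$. Let $\rho:\RR\to[-1,1]$ be piecewise linear and $m^{10}$-Lipschitz, vanish outside $[-s,s]$, and satisfy $\int|\rho'|\le4$. Let $u:\RR^{d_0}\to\RR^{d_H}$ be $C$-Lipschitz with $u(0)=0$. Order the coordinates by decreasing $|\EE u_k|$, let $K_j$ consist of the first $j$ of them, and set
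\[
R=\ip{\rho(z_H)}{u},\qquad \Xi=\max_{1\le j\le d_H}\big(\|\Pi_{K_j}\rho(z_H)\|-\lambda\sqrt{sj}\big)_+ .
\]
Then $\big(|R-\EE R|-C\sqrt m\,\Xi\big)_+\prec\delta\sqrt m$.
\end{theorem}

Although $\rho$ may be extremely steep, $R$ concentrates like a $\delta\sqrt m$-Lipschitz function. The correction $\Xi$ accounts for a few heavily weighted neurons being close to their kinks together.

\begin{theorem}\label{thm3}
With high probability, $\|T(\theta,r)-T^S(r)\|_*\le\Lambda\delta mN(r)$ for all $\theta\in\cB(\varepsilon)$ and $r\in\RR^n$.
\end{theorem}

Theorems~\ref{thm2} and~\ref{thm3} are proved in the supplementary material. We can now prove the main result.

\begin{theorem}\label{thm4}
Assume \eqref{par}. With high probability, for every differentiable convex $\cE$, every $\theta\in\cB(\varepsilon)$ and every $g\in\partial L(\theta)$,
\begin{equation}\label{main}
\|g_H\|_*\ \ge\ \frac{\sqrt m}{\Lambda}\,N\big(\nabla\cE(f(\theta))\big).
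\end{equation}
In particular, every stationary point of $L$ in $\cB(\varepsilon)$, and so every local minimum of $L$ in $\cB(\varepsilon)$, is a global minimum. For the squared error its loss is zero.
\end{theorem}

\begin{proof}
Let $K=\{k\in K_0:|a_k|\ge\frac12m^{-1/2}\}$. Then $|K_0\setminus K|\le4\varepsilon^2m\le\delta^2m$. By \eqref{grad},
\[
2\sqrt m\,\|g_H\|_*\ge\|\Pi_KT(\theta,r)\|_*\ge\|\Pi_KT^S(r)\|_*-\|T(\theta,r)-T^S(r)\|_* .
\]
Theorems~\ref{thm1} and~\ref{thm3} give \eqref{main} when $\gamma_0$ is large. If $g=0$, then $\nabla\cE(f(\theta))=0$, so $f(\theta)$ minimizes $\cE$ over $\RR^n$.
\end{proof}

\head{Analysis during training.}
Theorem~\ref{thm4} holds for all points of the ball at once. No training method can therefore visit or converge to a spurious local minimum of $L$ while it stays in the ball. Staying there can be enforced by projection, but a constraint might create new local minima on its boundary. We show that for a suitable neighborhood it does not. Put $\delta'=\delta\varepsilon$ and $\varepsilon'=(\delta')^{60\cdot3^H}$, which are again negative powers of $\log m$, and let
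\[
\cC=\big\{\theta:\ \|W_H-W_H^0\|\le\varepsilon,\ \ \|W_l-W_l^0\|\le\varepsilon'\ (l<H),\ \ \|a-a^0\|_\infty\le\varepsilon'/\sqrt m\big\}\subset\cB(\varepsilon).
\]

\begin{theorem}\label{thm5}
Let $n\le\varepsilon'm^2$ and let $L$ be the squared error. With high probability, the following statements hold for all labels with $\|y\|_\infty\le\log m$.
\begin{enumerate}
\item Every point that is stationary on $\cC$ has zero loss. In particular, $\min_{\cC}L=0$, and $L|_{\cC}$ has no spurious local minimum.
\item Projected gradient descent \eqref{pgd} from $\theta^0$, with step sizes as in Fact~\ref{fact}, satisfies $L(\theta^t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm3} with both $(\delta,\varepsilon)$ and $(\delta',\varepsilon')$. With high probability we also have $\|a^0\|_\infty\le\lambda/\sqrt m$ and $\|f(\theta^0)\|_\infty\le\lambda$, since each $f(x_i;\theta^0)$ is conditionally Gaussian with bounded variance.

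Let $\theta$ be stationary on $\cC$, with subgradient $g$. Put $r=f(\theta)-y$ and $\Delta=W_H-W_H^0$. Varying $W_H$ alone and using \eqref{main}, we get
\[
\ip{g_H}\Delta\le\min_{\|U\|\le\varepsilon}\ip{g_H}U=-\varepsilon\|g_H\|_*\le-\varepsilon\sqrt mN(r)/\Lambda .
\]
Let $\theta_t$ be $\theta$ with $W_H$ replaced by $W_H^0+t\Delta$, and write $\theta_*$ for its value at $t=0$. By Theorem~\ref{thm3},
\[
\ip r{f(\theta)-f(\theta_*)}=\int_0^1\ip{\diag(a)T(\theta_t,r)}\Delta\,dt\le\ip{g_H}\Delta+\Lambda\delta\varepsilon\sqrt mN(r).
\]
The hidden weights of $\theta_*$ are within $\varepsilon'$ of their initial values. By \eqref{euler} and Theorems~\ref{thm1} and~\ref{thm3},
\begin{align*}
\ip r{f(\theta_*)-f(\theta^0)}&=\ip{\diag(a)W_H^0}{T(\theta_*,r)-T(\theta^0,r)}+\ip{\diag(a-a^0)W_H^0}{T(\theta^0,r)}\\
&\le\Lambda\delta\varepsilon\sqrt mN(r).
\end{align*}
Finally, \eqref{dual} gives $\ip r{f(\theta^0)-y}\le2\lambda\max(1,\sqrt{n/m})N(r)\le\delta\varepsilon\sqrt mN(r)$. Adding the three bounds, we obtain
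\[
\|r\|^2\le-\varepsilon\sqrt mN(r)\,(1/\Lambda-\Lambda\delta).
\]
Hence $r=0$. A minimizer over the compact set $\cC$ is stationary on $\cC$, so the minimum is zero. Part 2 follows from Fact~\ref{fact} and compactness.
\end{proof}

With the centered and rescaled output of Chizat et al.\ \cite{chizat}, the usual path-length argument removes the projection.

\begin{corollary}\label{cor}
Let $L(\theta)=\frac12\|\alpha(f(\theta)-f(\theta^0))-y\|^2$ with $\alpha>\Lambda\|y\|/\varepsilon$. On the event of Theorem~\ref{thm4}, every solution of $\dot\theta\in-\partial L(\theta)$ from $\theta^0$ stays in $\cB(\varepsilon)$, and its loss decays exponentially.
\end{corollary}

\begin{proof}
Since $\|g_H\|_*\le\sqrt{\kappa m}\,\|g_H\|_F$, inequality \eqref{main} gives $\|\dot\theta\|\ge\alpha\sqrt{2L}/\Lambda$ in the ball. By Fact~\ref{fact}, $\frac d{dt}\sqrt{2L}\le-\alpha\|\dot\theta\|/\Lambda$ there while $L>0$. The path up to any exit time has length at most $\Lambda\|y\|/\alpha<\varepsilon$, so there is no exit. The same two inequalities give exponential decay.
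\end{proof}

\section{Discussion}\label{discuss}

The number of weights in Theorem~\ref{thm4}, which is of order $m^2$, is optimal up to logarithmic factors. Suppose that $n$ exceeds the number of weights. Almost surely $f$ is differentiable at $\theta^0$, and some $r\ne0$ has $\sum r_i\nabla_\theta f(x_i;\theta^0)=0$. For the labels $y=f(\theta^0)-tr$, the point $\theta^0$ is stationary for the squared error, with loss $t^2\|r\|^2/2$. The functions $w\mapsto\varphi(\ip w{x_i})$ have distinct kinks, so they are linearly independent. Hence some vector $(\varphi(\ip w{x_i}))_i$ is not orthogonal to $r$. The network realizes all multiples of this vector, and for large $t$ one of them has smaller loss. So $\theta^0$ itself is a stationary point that is not a global minimum.

The radius is also optimal up to logarithmic factors when $H\ge2$. Replace $W_H^0$ by the matrix with all entries $-1/m$, which changes it by at most $C$ in operator norm. With high probability each $h_{H-1}(x_i)$ is nonzero and nonnegative, so all preactivations in layer $H$ become strictly negative. Then $f=0$ on a neighborhood, and the new point is a local minimum. In the setting of Theorem~\ref{thm5} it is spurious whenever $y\neq0$. The distance from $\theta^0$ to the nearest spurious local minimum thus lies between $1/\log^Cm$ and $C$.

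By homogeneity, the statement that stationary points are global extends in two ways. Multiplying each input by a positive number only changes $\cE$ into another convex loss, so any rotation-invariant input law without an atom at zero is allowed. Rescaling the layers does the same, so any positive layerwise variances are allowed, including those of \cite{nitta}, if the ball is rescaled accordingly.

Some restrictions remain. The input dimension is comparable to the hidden widths, and our exponents of $\log m$ grow at least exponentially with $H$. Theorem~\ref{thm5} gives no rate. We do not prove that gradient descent stays in $\cB(\varepsilon)$ at this width when neither projection nor output rescaling is used.

Among the ingredients, the closest antecedent of Theorem~\ref{thm2} is the subgaussian bound for the signs of a well-conditioned Gaussian vector \cite{barber,zouvershynin}, which corresponds to a single layer. The use of the last hidden weight matrix follows \cite{zougu,bombari}, and robustness to deleting neurons also appears in \cite{razborov}. The perturbation step in Lemma~\ref{trans} follows the sign-change argument of \cite{zhu}. The Gaussian interpolation and the Brownian approach to concentration used below are classical \cite{pisier}.

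\section{Conclusions}

On Gaussian inputs, the absence of spurious local minima near a random initialization does not require infinite, or even linear, width. For ReLU networks of any fixed depth it holds once the weights outnumber the samples by a polylogarithmic factor. It extends to a radius within a polylogarithmic factor of the norm of the weight matrices. It remains open whether the logarithmic factors can be removed, and whether the same holds for arbitrary separated inputs.

\section*{Supplementary material}

We also consider networks with biases, $z_l=W_lh_{l-1}+b_l$. For a small constant $c_0$, call such a network \emph{nearby} if $\|W_l-W_l^0\|\le c_0$ and $\|b_l\|\le c_0\sqrt m$ for all $l$. Its layers are $C$-Lipschitz and piecewise affine in $x$. A neuron is a pair $\nu=(l,j)$. Put $D_l=\diag(\one\{z_l>0\})$ and
\[
J^{l,i}=W_lD_{l-1}W_{l-1}\cdots D_{i+1}W_{i+1}\qquad(0\le i<l\le H).
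\]
Then $\|J^{l,i}\|\le C$, and $\partial_vz_l=J^{l,0}v$ almost everywhere. From now on, derivatives are taken in the input, $g$ is a standard Gaussian vector, and $P_\tau F(x)=\EE F(x+\tau g)$. Let $\beta$ be the bump that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is affine on the two remaining intervals. We shall use the elementary inequality
\begin{equation}\label{power}
t^{1-\xi}\le C(t+m^{-30})\qquad(t\ge0,\ 0\le\xi\le3/\lambda).
\end{equation}

\subsection*{Preliminary lemmas}

\begin{lemma}\label{trans}
Except with probability $e^{-cm}$ over $\theta^0$, there is a set $\cG\subset\{\|x\|\le2\sqrt{d_0}\}$ of Gaussian measure at least $1-e^{-cm}$ with the following properties. Take any nearby network, distinct neurons $\nu,\nu'$, a point $x$ with $\dist(x,\cG)\le c_0\sqrt m$, and $0<\tau\le c$.
\begin{enumerate}
\item There is a unit vector $w$ with $\partial_wz_\nu\ge c$ almost everywhere on the ball of radius $c_0\sqrt m$ about $x$.
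\item Apart from a part of mass $e^{-m}$, the law of $z_\nu(x+\tau g)$ has density at most $C/\tau$, and the law of $(z_\nu,z_{\nu'})(x+\tau g)$ has density at most $C/\tau^2$.
\item $\PP(|z_\nu(g)|\le t)\le Ct+e^{-cm}$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$ with $\frac12\sqrt{d_0}\le\|x\|\le2\sqrt{d_0}$ and a small constant $\alpha>0$. The events below fail with probability at most $e^{-c(\alpha)m}$ over $\theta^0$. The other constants do not depend on $\alpha$.

Reveal the initial preactivations $z_1,\dots,z_H$ at $x$. Given the earlier layers, each has independent centered Gaussian coordinates. So $c\sqrt m\le\|h_l\|\le C\sqrt m$, at least $m/4$ coordinates of $z_l$ are positive, at most $C\alpha m$ lie in $[-\alpha,\alpha]$, and $\|z_l\|_\infty\le\alpha\sqrt m$. Conditionally on all these vectors, we may write
\[
W_l^0=\frac{z_lh_{l-1}^T}{\|h_{l-1}\|^2}+\widetilde W_l\Big(I-\frac{h_{l-1}h_{l-1}^T}{\|h_{l-1}\|^2}\Big)
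\]
with independent fresh copies $\widetilde W_l$ of the weight matrices.

Fix a unit vector $(t,t')$ and put $F=tz_\nu+t'z_{\nu'}$. Let $\iota_l\in\RR^{d_l}$ hold the coefficients of those of $\nu,\nu'$ that lie in layer $l$. Define $y_H=\iota_H$ and $y_{l-1}=D_{l-1}(W_l^0)^Ty_l+\iota_{l-1}$, with $D_0=I$ and $\iota_0=0$. Then $y_0=\nabla F$, $\|y_l\|\le C$, and
\[
|\ip{z_l}{y_l}|=\Big|\sum_{l'\ge l}\ip{z_{l'}}{\iota_{l'}}\Big|\le2\alpha\sqrt m .
\]
The vector $y_l$ is independent of $\widetilde W_l$, so $\zeta_l=\widetilde W_l^Ty_l$ is conditionally $N(0,2\|y_l\|^2I/d_{l-1})$. Its component along $h_{l-1}$ has norm at most $\alpha$, and hence $\|(W_l^0)^Ty_l-\zeta_l\|\le C\alpha$. Moreover, $\|D_{l-1}\zeta_l\|\ge c\|y_l\|$. By a union bound, the restriction of $\zeta_l$ to any $C\alpha m$ coordinates has norm at most $C\sqrt{\alpha\log(1/\alpha)}\le C\alpha^{1/3}$. As $\iota_{l-1}$ has at most two nonzero entries,
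\[
\|y_{l-1}\|\ge c(\|y_l\|+\|\iota_{l-1}\|)-C\alpha^{1/3}.
\]
Iterating gives $\|\nabla F\|\ge c-C\alpha^{1/3}$.

Take $c_0=\alpha^2$. Mark with a bar the quantities of a nearby network at a point within $3c_0\sqrt m$ of $x$. Then $\|\bar z_l-z_l\|\le C\alpha^2\sqrt m$, so $\bar D_l-D_l$ has at most $C\alpha m$ nonzero entries. The identity
\[
\bar y_{l-1}-y_{l-1}=\bar D_{l-1}\bar W_l^T(\bar y_l-y_l)+\bar D_{l-1}(\bar W_l-W_l^0)^Ty_l+(\bar D_{l-1}-D_{l-1})(W_l^0)^Ty_l
\]
gives $\|\bar y_0-y_0\|\le C\alpha^{1/3}$.

Take a union bound over the pairs of neurons and an $\alpha$-net of the circle, and fix $\alpha$ small. Then, for a constant $c_1>0$, the initial Jacobian $Q$ of $(z_\nu,z_{\nu'})$ at $x$ has both singular values at least $2c_1$, and every barred Jacobian is within $c_1$ of $Q$. Let $\cG$ be the set of such $x$. Fubini's theorem and Markov's inequality give its measure.

The ball in part 1 lies within $3c_0\sqrt m$ of a point of $\cG$. Take $w$ to be the normalized first row of the matrix $Q$ at that point. Within the ball, $z_\nu$ expands distances by at least $c_1$ on lines parallel to $w$. Likewise, $(z_\nu,z_{\nu'})$ does so on planes parallel to the row space of $Q$. Since $x+\tau g$ leaves the ball with probability at most $e^{-m}$, conditioning on the line or plane proves part 2. For part 3, write $g=\sqrt{1-\tau^2}\,g'+\tau g''$ with $\tau$ a small constant, and apply part 2 when $g'\in\cG$.
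\end{proof}

Fix $\theta^0$ as in Lemma~\ref{trans}. Call $x$ \emph{local} if $\dist(x,\cG)\le C\sqrt m/\lambda$. Statements about local points are meant for every fixed value of this constant. If $x$ is local and $\tau\le1/\lambda$, then $x+\tau g$ is local, with a larger constant, except with probability $e^{-m}$. We enlarge the constant only a bounded number of times.

The next lemma controls high moments of the Jacobian entries, although they are discontinuous in $x$.

\begin{lemma}\label{bessel}
Take a nearby network, a local point $x$, $0<\tau\le1/\lambda$ and $\lambda\le p\le C\lambda$. Let $\EE$ and $\|\cdot\|_p$ refer to the random input $x+\tau g$, and put $\chi_\nu=\one\{|\EE z_\nu|\le\lambda^2\tau\}$. For $0\le i<l\le H$ and a unit vector $v$, the variables $Y_k=(J^{l,i}v)_k$ satisfy
\begin{align}
\sum_k\|Y_k\|_p^2&\le\Lambda,\label{b1}\\
\|Y_k-\EE Y_k\|_p^2&\le\Lambda\sum_{i<l'<l}\sum_j\chi_{(l',j)}\,\|J^{l,l'}_{kj}\|_{2p}^2\,\|(J^{l',i}v)_j\|_{2p}^2+m^{-10}.\label{b2}
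\end{align}
\end{lemma}

\begin{proof}
We use induction on $l$ and, for fixed $l$, downward induction on $i$, for all values of the constants in the hypotheses. For $i=l-1$ the matrix $J^{l,i}$ is constant, and both claims are clear. In general, \eqref{b1} follows by summing \eqref{b2} over $k$. Here we use $\sum_k(\EE Y_k)^2\le C$ and the induction hypothesis for the columns of $J^{l,l'}$ and for $J^{l',i}v$. It remains to prove \eqref{b2}.

In the matrices $D_{l'}$, replace each entry with $\chi_\nu=0$ by the constant $\one\{\EE z_\nu>0\}$, and leave the other entries unchanged. This alters the matrices with probability at most $e^{-c\lambda^4}$, and so it alters all norms in \eqref{b2} by at most $e^{-c\lambda^3}$. For $\nu=(l',j)$, let $Y$, $A_\nu$ and $B_\nu$ be the modified versions of $Y_k$, $J^{l,l'}_{kj}$ and $(J^{l',i}v)_j$. They are bounded by $C$.

Let $y$ be local, $\sigma\le\tau$, and $w$ a unit vector. Write $\|\cdot\|_{p;y,\sigma}$ for norms under $X=y+\sigma g$. Obtain $X'$ from $X$ by replacing $\xi=\ip gw$ with an independent copy $\xi'$. Gaussian integration by parts gives
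\[
\sigma\,\partial_wP_\sigma Y(y)=\EE[(Y(X)-Y(X'))\xi].
\]
Let $E_\nu$ be the event that the indicator of neuron $\nu$ differs at $X$ and $X'$. Telescoping the matrix product gives
\[
|Y(X)-Y(X')|\le\sum_\nu\chi_\nu|A_\nu(X)|\,|B_\nu(X')|\,\one_{E_\nu}.
\]
Interpolate between $\xi$ and $\xi'$ by $\xi\cos t+\xi'\sin t$, $0\le t\le\pi/2$. Each intermediate input has the law of $X$, and the velocity is an independent Gaussian. Hence
\[
\|z_\nu(X)-z_\nu(X')\|_{L^p}\le C\sigma\sqrt p\,\|\partial_wz_\nu\|_{p;y,\sigma}.
\]
This difference exceeds $e^{20}$ times its $L^p$ norm with probability at most $m^{-20}$. On $E_\nu$ it is at least $|z_\nu(X)|$ in absolute value. Lemma~\ref{trans} therefore gives $\PP(E_\nu)\le\Lambda\|\partial_wz_\nu\|_{p;y,\sigma}+2m^{-20}$. By \eqref{b1} for the earlier layers, $\sum_\nu\PP(E_\nu)^2\le\Lambda$. Apply H\"older's inequality with the three factors $A_\nu,B_\nu,\xi$ in $L^p$, then \eqref{power}, then Cauchy--Schwarz in $\nu$. The result is
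\begin{equation}\label{gradY}
\sigma^2\|\nabla P_\sigma Y(y)\|^2\le\Lambda\sum_\nu\chi_\nu\|A_\nu\|_{p;y,\sigma}^2\|B_\nu\|_{p;y,\sigma}^2 .
\end{equation}
At any $y$, local or not, the left side is at most $C$.

Let $X_t$, $0\le t\le\tau^2$, be a Brownian motion from $x$, and put $\sigma_t^2=\tau^2-t$. Stop the martingale $M_t=P_{\sigma_t}Y(X_t)$ at the time $t_*$ when $\sigma_{t_*}=\tau e^{-\lambda^3}$. The Burkholder--Davis--Gundy and Minkowski inequalities give
\[
\|M_{t_*}-M_0\|_{L^p}^2\le\Lambda\int_0^{t_*}\big\|\,\|\nabla P_{\sigma_t}Y(X_t)\|^2\big\|_{L^{p/2}}\,dt .
\]
By Cauchy--Schwarz and conditional Jensen, the $L^{p/2}$ norm of $\|A_\nu\|^2_{p;X_t,\sigma_t}\|B_\nu\|^2_{p;X_t,\sigma_t}$ is at most $\|A_\nu\|_{2p}^2\|B_\nu\|_{2p}^2$. The event that $X_t$ is not local contributes at most $Ce^{-2m/p}/\sigma_t^2$ to the integrand. Since $\int_0^{t_*}\sigma_t^{-2}dt=2\lambda^3$, inequality \eqref{gradY} gives the required bound for $M_{t_*}-M_0$.

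For the remaining increment, compare $X_{\tau^2}$ with a conditionally independent copy given $X_{t_*}$. Except with probability $e^{-m}$, the two are within $C\sigma_{t_*}\sqrt m$ of each other. In that case $Y$ takes the same value at both, unless $|z_\nu(X_{\tau^2})|\le C\sigma_{t_*}\sqrt m$ for some $\nu$. By Lemma~\ref{trans}, this has probability at most $e^{-c\lambda^3}$. So $\|Y(X_{\tau^2})-M_{t_*}\|_{L^p}\le e^{-c\lambda^2}$, which completes the proof of \eqref{b2}.
\end{proof}

\begin{lemma}\label{mart}
Let $F$ be locally Lipschitz with $\|\nabla F(x)\|\le m^{12}(1+\|x\|)$. Let $X_t$ be a standard Brownian motion from $0$, and put $\sigma_t=\sqrt{1-t}$. Let $0<\tau_1\le1/\lambda$, $t_1=1-\tau_1^2$ and $B\ge1/m$. Suppose that $\|\nabla P_{\tau_1}F\|\le B$ at local points. Let $\Omega$ be the event that $X_t$ is local for all $t\in[t_1,1]$ and $\int_{t_1}^1\|\nabla P_{\sigma_t}F(X_t)\|^2dt>B^2$. Then, for $q\geq1$,
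\[
\PP\big(|F(g)-\EE F|>CB\sqrt q\big)\le2e^{-q}+e^{-cm}+\PP(\Omega).
\]
In particular, if $\|\nabla P_\tau F\|\le B/\sqrt\tau$ at local points for all $\tau\le1/\lambda$, then
\begin{equation}\label{tail}
\PP\big(|F(g)-\EE F|>\Lambda B\sqrt q\big)\le2e^{-q}+e^{-cm}.
\end{equation}
\end{lemma}

\begin{proof}
Except with probability $e^{-cm}$, we have $X_1\in\cG$ and $\sup_{t\in[t_1,1]}\|X_t-X_1\|\le C\tau_1\sqrt m$, so all these $X_t$ are local. For $t\le t_1$, the vector $\nabla P_{\sigma_t}F(X_t)$ is the conditional expectation of $\nabla P_{\tau_1}F(X_{t_1})$. Its norm is at most $B$ plus a nonnegative martingale of mean at most $e^{-cm}$, which comes from non-local $X_{t_1}$. By Doob's inequality, that martingale stays below $1/m$ except with probability $e^{-cm}$.

Outside these events and $\Omega$, the martingale $P_{\sigma_t}F(X_t)$ has quadratic variation at most $5B^2$. A continuous martingale moves by more than $\sqrt{2qv}$ while its quadratic variation is at most $v$ with probability at most $2e^{-q}$. This proves the first claim. For \eqref{tail}, take $\tau_1=1/\lambda$ and replace $B$ by $B\sqrt\lambda$; then $\Omega$ is empty.
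\end{proof}

\subsection*{Proof of Theorem~\ref{thm2}}

Write $z=z_H$, and put $\tau_1=\delta^2$ and $\tau_2=\delta^8$. Fix $q\ge1$, let $j=\min(\lceil q/\delta^6\rceil,d_H)$, and let $K=K_j$.

\emph{Step 1: heavy coordinates.} On $\|x\|\le2\sqrt{d_0}$, the terms of $R$ with $k\in K$ sum to at most $C\sqrt m(\lambda\sqrt{sj}+\Xi)$ in absolute value. By Lemma~\ref{trans}(3), the mean of their sum is at most $C\sqrt{msj}$ in absolute value. Also, $\sqrt{sj}\le\delta\sqrt q$. If $j=d_H$ we are done. Otherwise $q\le\kappa\delta^6m$, so $e^{-cm}\le e^{-q}$. It then suffices to apply Lemma~\ref{mart} to
\[
F=\sum_{k\notin K}\rho(z_k)u_k
\]
with $B=\Lambda\delta\sqrt m$ and $\PP(\Omega)\le Ce^{-q}$. Steps 2 and 3 verify these two conditions.

For a unit vector $v$ put $Y_k=\partial_vz_k$. Then
\begin{equation}\label{dF}
\Big|\partial_vF-\sum_{k\notin K}\rho'(z_k)Y_ku_k\Big|\le C\|\rho(z)\|.
\end{equation}
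Consider the input $x+\tau g$, with $x$ local and $\max(s,\tau)\le\varrho\le\tau_1$. If $|\EE z_k|\le\lambda^2\varrho$, Lemma~\ref{trans} gives $\EE|\rho'(z_k)|\le C/\tau$. Otherwise, concentration gives $\EE|\rho'(z_k)|\le e^{-c\lambda^4}$. Since $\|\rho'\|_\infty^{1/\lambda}\le C$, H\"older's inequality and \eqref{power} show that for any random variable $A$,
\begin{equation}\label{weighted}
\EE|\rho'(z_k)A|\le C\|A\|_\lambda\big(\tau^{-1}\one\{|\EE z_k|\le\lambda^2\varrho\}+m^{-30}\big).
\end{equation}

\emph{Step 2: scales below $\tau_1$.} Let $\bar u=\EE u(g)$ and $\omega_k=1+\lambda+|\bar u_k|$, and define
\[
Q(x)=2\Big\|\Big(\omega_k\,\beta\big(z_k/(2\lambda^2\tau_1)\big)\Big)_{k\notin K}\Big\|+\big\|(|u-\bar u|-\lambda)_+\big\| .
\]
Under $x+\tau g$ with $\tau\le\tau_1$, concentration gives
\[
\|u_k\|_{2\lambda}\le1+|\EE u_k|\le\omega_k+\EE(|u_k-\bar u_k|-\lambda)_+,\qquad
\one\{|\EE z_k|\le\lambda^2\tau_1\}\le2\,\EE\beta\big(z_k/(2\lambda^2\tau_1)\big).
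\]
Combine these bounds with \eqref{dF}, \eqref{weighted} for $\varrho=\tau_1$, \eqref{b1}, Cauchy--Schwarz and Jensen. At local points we get
\begin{equation}\label{fine}
\|\nabla P_\tau F\|\le\Lambda\tau^{-1}P_\tau Q+C\sqrt m .
\end{equation}
We have $\|\bar u\|\le C\sqrt m$. So Lemma~\ref{trans}(3) and concentration of the $u_k$ give $\EE Q(g)\le\Lambda\sqrt{\tau_1m}=\Lambda\delta\sqrt m$. For $k\notin K$ we have $|\bar u_k|\le C\sqrt{m/j}$. The Lipschitz constant of $Q$ is thus at most $\Lambda\sqrt{m/j}/\tau_1\le\Lambda\delta\sqrt{m/q}$, and its square bounds the quadratic variation of the martingale $P_{\sigma_t}Q(X_t)$. Hence this martingale stays below $\Lambda\delta\sqrt m$, except with probability $2e^{-q}$.

Use \eqref{fine} for $m^{-20}\le\sigma_t\le\tau_1$, and the trivial bound $Cm^{11}$ for smaller $\sigma_t$. The integral in the definition of $\Omega$ is then at most
\[
\Lambda\delta^2m\int_{m^{-20}}^{\tau_1}\frac{d\sigma}\sigma+C\tau_1^2m+1\le\Lambda\delta^2m .
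\]
Thus $\PP(\Omega)\le2e^{-q}$.

\emph{Step 3: cancellation at scale $\tau_1$.} Fix a local $x$ and a unit vector $v$. Let $\EE$ and $\|\cdot\|_p$ refer to $X\sim N(x,\tau_1^2I)$. By Lemma~\ref{trans}, $\EE\|\rho(z)\|\le C\sqrt{ms/\tau_1}\le\delta\sqrt m$. By \eqref{dF}, it remains to show that
\begin{equation}\label{goal}
\sum_k\big|\EE[\rho'(z_k)Y_ku_k]\big|\le\Lambda\delta\sqrt m .
\end{equation}
Let $w_k$ be the direction given by Lemma~\ref{trans}(1) for the neuron $(H,k)$ at $x$, and put $Z_k=\partial_{w_k}z_k$. Define
\[
y_k=\|Y_k\|_{4\lambda},\qquad U_k=1+\|u_k\|_{4\lambda},\qquad e_k(w)^2=\sum_{1\le l<H}\sum_i\|J^{H,l}_{ki}\|_{4\lambda}^2\,\|\partial_wz_{l,i}\|_{4\lambda}^2 .
\]
Then $\sum U_k^2\le Cm$. By \eqref{b1}, $\sum y_k^2\le\Lambda$ and $\sum_ke_k(w)^2\le\Lambda$ for every unit $w$. In particular, $e_k(w_k)\le\Lambda$.

Write $X=X''+\tau_2g$ with $X''\sim N(x,(\tau_1^2-\tau_2^2)I)$. Primes on expectations and norms denote conditioning on $X''$. By Markov's inequality, $\|A\|'_{4\lambda}\le e^{20}\|A\|_{4\lambda}$ except with probability $m^{-80}$, for any variable $A$. We discard an event of probability at most $m^{-70}$, so that $X''$ is local and this inequality holds for the $O(m^2)$ variables defining $y_k$, $U_k$, $e_k(v)$ and $e_k(w_k)$. The discarded event contributes at most $1$ to \eqref{goal}. On the remaining event $\EE'Z_k\ge c$.

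Put $\mu_k=\EE'Y_k\,\EE'u_k/\EE'Z_k$, so that $|\mu_k|\le Cy_kU_k$ and
\begin{equation}\label{split}
Y_ku_k=\mu_kZ_k+(Y_k-\EE'Y_k)u_k+(\EE'Y_k)(u_k-\EE'u_k)-\mu_k(Z_k-\EE'Z_k).
\end{equation}
The product $\rho'(z_k)Z_k$ is the derivative of $\rho(z_k)$ along $w_k$. Integration by parts and Lemma~\ref{trans} therefore give
\[
|\EE'[\rho'(z_k)Z_k]|=\tau_2^{-1}\big|\EE'[\rho(z_k)\ip g{w_k}]\big|\le C\tau_2^{-1}\sqrt{s/\tau_2}=C\delta .
\]
Let $\chi_\nu=\one\{|\EE'z_\nu|\le\lambda^2\tau_2\}$, write $\chi_k$ for $\chi_{(H,k)}$, and put $\mathrm{fl}(A)=\|A-\EE'A\|'_{2\lambda}$. Apply \eqref{weighted} with $\tau=\varrho=\tau_2$ to the last three terms of \eqref{split}. Since $\mathrm{fl}(u_k)\le\Lambda\tau_2$, we get
\begin{equation}\label{cond}
|\EE'[\rho'(z_k)Y_ku_k]|\le\Lambda U_k\Big(\delta y_k+\chi_ky_k+\frac{\chi_k}{\tau_2}\big(\mathrm{fl}(Y_k)+y_k\,\mathrm{fl}(Z_k)\big)\Big)+m^{-20}.
\end{equation}

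If $\chi_\nu=1$, then $|z_\nu(X)|\le2\lambda^2\tau_2$ with conditional probability at least $\frac34$. Since $\tau_2/\tau_1=\delta^6$, the two density bounds of Lemma~\ref{trans} give
\[
\EE\chi_k\le\Lambda\delta^6,\qquad\EE[\chi_k\chi_\nu]\le\Lambda\delta^{12}\quad(\nu\ne(H,k)).
\]
Apply \eqref{b2} at the point $X''$ and scale $\tau_2$. Its right side involves only indicators $\chi_\nu$ from earlier layers. With expectations restricted to the retained event, we obtain
\[
\EE[\chi_k\,\mathrm{fl}(Y_k)]\le(\EE\chi_k)^{1/2}\big(\EE[\chi_k\,\mathrm{fl}(Y_k)^2]\big)^{1/2}\le\Lambda\delta^9e_k(v)+m^{-5}.
\]
In the same way, $\EE[\chi_k\,\mathrm{fl}(Z_k)]\le\Lambda\delta^9$. Since $\tau_2=\delta^8$, the average of \eqref{cond} is at most $\Lambda\delta U_k(y_k+e_k(v))+m^{-3}$. Summing over $k$ by Cauchy--Schwarz proves \eqref{goal}. \qed

\subsection*{Proof of Theorem~\ref{thm3}}

We need two consequences of the definition of $\prec$. First, suppose that $\PP(|F|>\Lambda B\sqrt q)\le2e^{-q}+e^{-cm}$ for all $q\ge1$, and that $|F|\le\Lambda B\sqrt m$ on $\|x\|\le2\sqrt{d_0}$. Then $F\prec B$, because the second bound covers $q\ge cm$. Second, let $\mathcal F$ be a finite family, independent of the data, whose members satisfy $F\prec B$ uniformly. Then, with high probability,
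\begin{equation}\label{sample}
\sum_iF(x_i)^2\le\Lambda B^2(n+m+\log|\mathcal F|)\qquad\text{for all }F\in\mathcal F .
\end{equation}
This follows from Markov's inequality and a union bound, since $\exp\big(F^2\one\{\|x\|\le2\sqrt{d_0}\}/(\Lambda B^2)\big)$ has mean at most $C$.

A perturbation of small operator norm can still shift the mean of an individual neuron by a large amount. We absorb these shifts into biases, which have only $O(m)$ degrees of freedom. Let $z_l^b$, $h_l^b$ and $\Phi^b$ refer to the network with weights $\theta^0$ and biases $b$.

\begin{lemma}\label{bias}
For each $\theta\in\cB(\varepsilon)$ there are biases $b$ with $\|b_l\|\le\delta^{60}\sqrt m$, and a map $\hat z_H$, such that
\[
\|\hat z_H-z_H^b\|_\infty\le s\quad\text{everywhere},\qquad\|z_H-\hat z_H\|\prec\delta s .
\]
Moreover, for every matrix $V$ with $\|V\|\le1$, the function $F=\ip V{\Phi_\theta-\Phi^b}$ satisfies $|F|\le\delta m$, and $F-\mu\prec\delta\sqrt m$ for some number $\mu$ with $|\mu|\le\delta m$.
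\end{lemma}

\begin{proof}
Put $\eta_l=\varepsilon^{3^{-l}}$, so that $\eta_0=\varepsilon$, $\eta_H=\delta^{60}$ and $\Lambda\sqrt{\eta_{l-1}}\le\eta_l$. Starting from $\hat h_0=h_0^b=x$, define
\[
w_l=W_l\hat h_{l-1}-W_l^0h_{l-1}^b,\qquad b_l=\EE w_l,\qquad\hat z_l=z_l^b+\clip_l(w_l-b_l),\qquad\hat h_l=\varphi(\hat z_l),
\]
where $\clip_l$ is the projection onto the cube $[-\eta_l,\eta_l]^{d_l}$. These maps are $C$-Lipschitz and piecewise affine. We have $\|\hat z_l-z_l^b\|_\infty\le\eta_l$ and $\|w_l\|\le C\eta_{l-1}(\|x\|+\sqrt m)$. This gives the bound on $b_l$, so the biased network is nearby.

For a map $A$, write $[A]\le B$ if $\EE\|\partial_vA(x+\tau g)\|^2\le B^2/\tau$ for all local $x$, all $\tau\le1/\lambda$ and all unit $v$. We show by induction that, for $\psi=\varphi$ and $\psi=sS$,
\begin{equation}\label{semi}
[w_l]\le\Lambda\sqrt{\eta_{l-1}},\qquad[\psi(\hat z_l)-\psi(z_l^b)]\le\Lambda\sqrt{\eta_l}.
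\end{equation}
The first bound follows from $w_l=(W_l-W_l^0)\hat h_{l-1}+W_l^0(\hat h_{l-1}-h_{l-1}^b)$ and the induction hypothesis. For the second, let $E_k$ be the event that $z_{l,k}^b$ is within $\eta_l$ of a kink of $\psi$. Almost everywhere,
\[
\big|\partial_v\big(\psi(\hat z_{l,k})-\psi(z^b_{l,k})\big)\big|\le|\partial_vw_{l,k}|+2\cdot\one_{E_k}|\partial_vz_{l,k}^b| .
\]
Lemma~\ref{trans} gives $\PP(E_k)\le C\eta_l/\tau$. H\"older's inequality, \eqref{power} and \eqref{b1} then give $\sum_k\EE[\one_{E_k}(\partial_vz^b_{l,k})^2]\le\Lambda\eta_l/\tau$. This proves \eqref{semi}.

By \eqref{semi}, the tail bound \eqref{tail} holds with $B=\Lambda\sqrt{\eta_{l-1}}$ for every $1$-Lipschitz function of $w_l$. Apply it to the coordinates with $q=\lambda^2$. This shows that $w_l-b_l$ leaves the cube with probability at most $e^{-c\lambda^2}$, so its distance $\Delta_l$ from the cube has mean at most $1/m$. Now apply \eqref{tail} to $\Delta_l$. Together with the pointwise bound on $w_l$, it gives $\Delta_l\prec\sqrt{\eta_{l-1}}$. Since $W_l\hat h_{l-1}=z_l^b+w_l-b_l$, we have
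\[
\|z_l-\hat z_l\|\le C\|h_{l-1}-\hat h_{l-1}\|+\Delta_l .
\]
Hence $\|z_l-\hat z_l\|\prec\delta s$ for every $l$.

Finally, put
\[
\hat F=\big(S(\hat z_H)-S(z_H^b)\big)^TV\hat h_{H-1}+S(z_H^b)^TV(\hat h_{H-1}-h_{H-1}^b).
\]
On $\|x\|\le2\sqrt{d_0}$,
\[
|F-\hat F|\le\frac{C\sqrt m}s\big(\|z_H-\hat z_H\|+\|h_{H-1}-\hat h_{H-1}\|\big),
\]
so $F-\hat F\prec\delta\sqrt m$. The product rule, \eqref{semi} and Cauchy--Schwarz give, at local points,
\[
\|\nabla P_\tau\hat F\|\le\Lambda s^{-1}\sqrt{\eta_Hm/\tau}\le\delta\sqrt{m/\tau}.
\]
Also $|\hat F|\le C\eta_H\sqrt m(\|x\|+\sqrt m)/s$. So $\mu=\EE\hat F$ satisfies $|\mu|\le\delta m$, and \eqref{tail} gives $\hat F-\mu\prec\delta\sqrt m$. Lastly, $\|z_l-z_l^b\|\le C\eta_H\sqrt m$ at $\pi x$, which gives $|F|\le C\eta_Hm/s\le\delta m$.
\end{proof}

We now prove the theorem. Let $\mathcal N$ be an $m^{-20}$-net of $\cB(\varepsilon)$ in the layerwise operator norm. Let $\mathcal V$ be a $\frac12$-net of the operator-norm unit ball of $d_H\times d_{H-1}$ matrices. Both have size at most $e^{\Lambda m^2}$, and $\|A\|_*\le2\max_{V\in\mathcal V}\ip VA$ for every $A$. All estimates below hold simultaneously with high probability.

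\emph{Step 1: the smoothed part.} For $\|b_l\|\le\delta^{60}\sqrt m$ we have $\|\Phi^b-\Phi_{\theta^0}\|_*\le\delta m$. An $m^{-20}$-net of these biases has size $e^{\Lambda m}$. Lemma~\ref{small} and Lipschitz continuity in $b$ give $\|\sum r_i(\Phi^b-\Phi_{\theta^0})(x_i)\|_*\le C\delta mN(r)$ for all such $b$. For the functions $F$ of Lemma~\ref{bias} with $\theta\in\mathcal N$ and $V\in\mathcal V$, inequality \eqref{sample} gives $\sum_i(F(x_i)-\mu)^2\le\Lambda\delta^2m^3$. Using \eqref{dual}, we conclude that
\begin{equation}\label{smooth}
\Big\|\sum_ir_i\Phi_\theta(x_i)-T^S(r)\Big\|_*\le\Lambda\delta mN(r)\qquad(\theta\in\mathcal N).
\end{equation}

\emph{Step 2: the part near the kinks.} Put $s_0=m^{-10}$. For $\theta\in\mathcal N$ and $V\in\mathcal V$, define
\[
R_1=\ip{(S_{s_0}-S)(z_H)}{Vh_{H-1}},\qquad R_2=\ip{\beta(z_H/s_0)}{|Vh_{H-1}|}.
\]
Theorem~\ref{thm2} applies to both. Let $R$ be either one, with its $\rho$, $(K_j)$ and $\Xi$. We have $|\rho(t)|\le\beta(t/s)$, and $\beta(\hat z_H/s)\le\beta(z_H^b/(3s))$ coordinatewise. Hence
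\[
\Xi\le\Xi^b+\frac{\|z_H-\hat z_H\|}s,\qquad\text{where}\quad\Xi^b=\max_j\big(\|\Pi_{K_j}\beta(z_H^b/(3s))\|-\lambda\sqrt{sj}\big)_+ .
\]
Each norm in $\Xi^b$ is $C/s$-Lipschitz, and by Lemma~\ref{trans}(3) its mean is at most $\lambda\sqrt{sj}$. So $\Xi^b\prec1/s$. The function $\Xi^b$ depends only on $b$ and on an ordering of the neurons. After passing to the net of biases, these functions form a family of size only $e^{\Lambda m}$. Apply \eqref{sample} to this family, and separately to the functions $\|z_H-\hat z_H\|/s\prec\delta$. We get
\[
\sum_i\Xi(x_i)^2\le\Lambda(n+m)/s^2+\Lambda\delta^2m^2\le\Lambda\delta^2m^2 .
\]
Theorem~\ref{thm2} and another application of \eqref{sample} now give
\begin{equation}\label{rough}
\sum_i(R(x_i)-\EE R)^2\le\Lambda\delta^2m^3 .
\end{equation}

Let $z_H^0$ be the preactivation at $\theta^0$. The function $\|\beta(z_H^0/s)\|$ is $C/s$-Lipschitz with mean at most $C\sqrt{sm}$, so it is at most $\delta\sqrt m$ at every $x_i$. Passing from $\theta^0$ to $\theta$ changes it by at most $C\varepsilon\sqrt m/s$. Hence $|R(x_i)|\le C\delta m$ for all $i$. By Lemma~\ref{trans}(3), $|\EE R_1|\le C\sqrt s\,m\le\delta m$ and $0\le\EE R_2\le1$.

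\emph{Step 3: all parameters and all admissible indicators.} Let $\theta\in\cB(\varepsilon)$, and let $\tilde\theta\in\mathcal N$ be its net point, with preactivation $\tilde z_H$ and functions $R_1,R_2$. At each $x_i$ we have $\|z_H-\tilde z_H\|_\infty\le s_0$. If $|\tilde z_{H,k}(x_i)|>s_0$, the two preactivations therefore have the same strict sign. So every admissible $G_i$ at $\theta$ satisfies, coordinatewise,
\[
|G_i-S_{s_0}(\tilde z_H(x_i))|\le\beta(\tilde z_H(x_i)/s_0).
\]
It follows that, for $V\in\mathcal V$,
\[
\ip V{G_ih_{H-1}(x_i)^T}=\ip V{\Phi_{\tilde\theta}(x_i)}+R_1(x_i)+e_i,\qquad|e_i|\le R_2(x_i)+m^{-10}.
\]
By Step 2, the vector $(R_1(x_i)-\EE R_1+e_i)_i$ has sup norm at most $C\delta m$ and Euclidean norm at most $\Lambda\delta m^{3/2}$. Then \eqref{dual} gives $|\sum r_i(R_1(x_i)+e_i)|\le\Lambda\delta mN(r)$. Taking the maximum over $V\in\mathcal V$ and adding \eqref{smooth} proves the theorem. \qed

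\end{document}
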